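# A short proof of the comparison theorem for composite likelihood information criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ng and Joe compared composite likelihood information criteria with their full likelihood versions for two nested models, under the smaller model and under local alternatives. The difficult step in their main theorem is an inequality: a weighted sum of independent $\chi^2_1$ variables is most likely to lie below twice its mean when the weights are equal. We prove this inequality, with its equality case, from one first-order condition and the Cauchy–Schwarz inequality. No unimodality theorem, second-order condition, induction or numerical check is needed. The rest of the theorem follows from a single quadratic expansion. Two clauses of the published statement need correction; we give a counterexample and prove the corrected forms.

## 1. Introduction

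When a joint density is hard to evaluate, models are often fitted and compared through a product of marginal densities. The analogues of AIC and BIC in this setting are the criteria CLAIC of Varin and Vidoni [11] and CLBIC of Gao and Song [3]. The main theorem of Ng and Joe ([7], Theorem 3.1) describes how often they choose the smaller of two nested models. Its central conclusion, that CLAIC overfits at least as often as AIC in the limit, rests on the inequality

$$
P\Big(\sum_{k=1}^m\lambda_kU_k<2\sum_{k=1}^m\lambda_k\Big)\le P(\chi^2_m<2m), \tag{1.1}
$$

where the $U_k$ are independent $\chi^2_1$ variables and $\lambda_k>0$.

Ng and Joe approach (1.1) through second derivatives at stationary points and an induction over boundary faces, which needs Binet's formula and a table of twelve probabilities. The inequality also follows from an earlier majorization theorem of Bakirov [1]; see Bock *et al.* [2], Székely and Bakirov [10] and Roosta-Khorasani *et al.* [9] for related results. The work closest to ours is Roosta-Khorasani and Székely [8], who extend Bakirov's theorem to gamma variables. They reduce the problem to bounding the mode of an auxiliary density, and maximize that mode over the weights. Their bound uses the unimodality of gamma convolutions, a monotonicity lemma for modes, a separate bound for two summands and a perturbation analysis. Hallman [4] follows the same reduction and quotes their bound.

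We borrow from this line of work both the reduction and the idea of maximizing over the weights. Our contribution is to observe that, at the maximum, the first-order condition and the size-bias identity give the mode as an explicit function of the weights, formula (A.6). The required bound then takes one line, and the four ingredients just listed are no longer needed.

Section 2 fixes the notation, and Section 3 states the results. Section 4 has an example that explains the two corrections, and Section 5 has some further remarks. All proofs are in Appendix A. The proof of (1.1), in Appendix A.4, can be read on its own.

## 2. Composite likelihood and information criteria

### 2.1. Model

The observations $\mathbf Y_1,\ldots,\mathbf Y_n$ are independent random vectors with covariates $\mathbf x_1,\ldots,\mathbf x_n$. Two models are compared.

- Model 2 has density $f^{(2)}(\mathbf y;\mathbf x,\gamma)$, where $\gamma=(\theta,\zeta)\in\Gamma\subset\mathbb R^{p}\times\mathbb R^m$ and $m\ge1$.
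- Model 1 has density $f^{(2)}(\mathbf y;\mathbf x,(\theta,0))$, where $\theta\in\Theta$ and $\Theta\times\{0\}\subset\Gamma$.

At sample size $n$ the true parameter is $\gamma_n=(\theta_n,\zeta_n)$, and $\gamma_n\to\gamma^*=(\theta^*,0)$. The hypothesis $H_1$ is that $\gamma_n=\gamma^*$ for all $n$.

### 2.2. Composite likelihood

Fix sets of coordinates $S_1,\ldots,S_Q$ and weights $w_q>0$. With $f^{(2)}_{S_q}$ denoting a marginal density, put

$$
L(\gamma)=\sum_{i=1}^n\ell(\gamma;\mathbf x_i,\mathbf Y_i),\qquad 
\ell(\gamma;\mathbf x,\mathbf y)=\sum_{q=1}^Q w_q\log f^{(2)}_{S_q}(\mathbf y_{S_q};\mathbf x,\gamma).
$$

Let $\hat\gamma$ maximize $L$, let $\hat\theta$ maximize $L(\cdot,0)$, and write $\mathrm{LR}=L(\hat\gamma)-L(\hat\theta,0)$. Let $\mathbf H$ and $\mathbf J$ be the limits at $\gamma^*$ of $-n^{-1}\nabla^2L$ and of the covariance matrix of $n^{-1/2}\nabla L$. Their blocks are written $\mathbf H_{\theta\theta}$, $\mathbf H_{\theta\zeta}$, and so on. For the full likelihood, $\mathbf J=\mathbf H$ is the Fisher information.

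### 2.3. Composite likelihood information criteria

Each model receives the value

$$
-2\max L+c_n\operatorname{tr}(\hat{\mathbf J}\hat{\mathbf H}^{-1}),
$$

where the maximum and the estimated matrices belong to that model. The choice $c_n=2$ gives CLAIC, and $c_n=\log n$ gives CLBIC. Let $\hat\tau_n$ be the trace for model 2 minus the trace for model 1. Then model 1 has the smaller value, and is selected, when

$$
2\,\mathrm{LR}<c_n\hat\tau_n. \tag{2.1}
$$

We write $P_1^{\rm CLAIC}$ and $P_1^{\rm CLBIC}$ for the probability of (2.1). AIC and BIC are the full likelihood cases, with $\hat\tau_n=m$.

## 3. Main theorems

The regularity conditions of Appendix A.1 are in force throughout. When AIC is mentioned, they are also assumed for the full likelihood. Define

$$
\boldsymbol\Omega=\mathbf H_{\zeta\zeta}-\mathbf H_{\zeta\theta}\mathbf H_{\theta\theta}^{-1}\mathbf H_{\theta\zeta},\qquad
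\mathbf D=\boldsymbol\Omega^{-1/2}\big(-\mathbf H_{\zeta\theta}\mathbf H_{\theta\theta}^{-1},\ \mathbf I_m\big),\qquad
\boldsymbol\Sigma=\mathbf D\mathbf J\mathbf D^T.
$$

Since $\mathbf D$ has rank $m$, the matrix $\boldsymbol\Sigma$ is positive definite. Let $\lambda_1,\ldots,\lambda_m$ be its eigenvalues and $\tau>0$ their sum. With $\mathbf V=(\mathbf I_p,\mathbf 0)^T$, the matrix in equation (3.3) of Ng and Joe [7] is

$$
\mathbf B=\begin{pmatrix}-\mathbf J_{\theta\theta}\mathbf H_{\theta\theta}^{-1}&\mathbf V^T\mathbf J\mathbf H^{-1}\\ -\mathbf J\mathbf V\mathbf H_{\theta\theta}^{-1}&\mathbf J\mathbf H^{-1}\end{pmatrix}.
$$

Finally, let $\eta_n$ be the supremum of $\|n^{-1}\nabla^2L+\mathbf H\|$ over the convex hull of $\gamma_n$, $(\theta_n,0)$, $\hat\gamma$ and $(\hat\theta,0)$. The regularity conditions give $\eta_n=o_p(1)$.

The following expansion is of a classical kind; compare Kent [6], Vuong [12] and Ng and Joe [7]. Keeping the remainder explicit lets it serve for all four parts of the theorem.

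**Proposition 3.1 (Likelihood ratio and penalty).** *There are random vectors $\mathbf Z_n$, converging in law to $\mathbf Z\sim N(0,\boldsymbol\Sigma)$, such that*

$$
2\,\mathrm{LR}=\big|\mathbf Z_n+\sqrt n\,\boldsymbol\Omega^{1/2}\zeta_n\big|^2+O_p\big(\eta_n(1+n|\zeta_n|^2)\big). \tag{3.1}
$$

*Moreover, $\hat\tau_n\to\tau$ in probability, and the non-zero eigenvalues of $\mathbf B$ are $\lambda_1,\ldots,\lambda_m$. For the full likelihood they all equal 1.*

**Theorem 3.1.** *Let $\varepsilon_n\to\varepsilon$ in $\mathbb R^m$.*

1. *Under $H_1$, $P_1^{\rm CLBIC}\to1$ and*
$$P_1^{\rm CLAIC}\to C_1=P\Big(\sum_k\lambda_kU_k<2\tau\Big)\in(0,1).$$

2. *Under $H_1$, $C_1\le\lim P_1^{\rm AIC}=P(\chi_m^2<2m)$, with equality exactly when $\lambda_1=\cdots=\lambda_m$. In every other case, $P_1^{\rm CLAIC}<P_1^{\rm AIC}$ for all large $n$.*

3. *If $\zeta_n=\varepsilon_n/\sqrt n$, then $P_1^{\rm CLBIC}\to1$ and*
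$$P_1^{\rm CLAIC}\to C_2=P\big(|\mathbf Z+\boldsymbol\Omega^{1/2}\varepsilon|^2<2\tau\big)\in(0,1).$$

4. *If $\zeta_n=\varepsilon_n\sqrt{\log n/n}$ and $\varepsilon\ne0$, then $P_1^{\rm CLAIC}\to0$ and*
$$P_1^{\rm CLBIC}\to\begin{cases}1,&\varepsilon^T\boldsymbol\Omega\varepsilon<\tau,\\ 0,&\varepsilon^T\boldsymbol\Omega\varepsilon>\tau.\end{cases}$$
*If $\varepsilon^T\boldsymbol\Omega\varepsilon=\tau$, then $P_1^{\rm CLBIC}\to C_3=1/2$, provided that*
$$\eta_n+|\hat\tau_n-\tau|+|\varepsilon_n-\varepsilon|=o_p\big((\log n)^{-1/2}\big). \tag{3.2}$$

If $\varepsilon_n$ is merely bounded, the theorem applies along its convergent subsequences.

This is Theorem 3.1 of [7] with two corrections. First, part (2) is printed there as a strict inequality with no exception, although the lemma behind it records the equality case. Second, part (4) is printed with a CLBIC limit in $(0,1)$ for every $\varepsilon$. Such a limit is possible only on the ellipsoid $\varepsilon^T\boldsymbol\Omega\varepsilon=\tau$, and even there some rate condition is needed. The restriction $\varepsilon\neq0$ is implicit in [7], since $\zeta_n=0$ gives the conclusions of part (1).

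## 4. An example

**Example 1 (Normal mean with unknown variance).** Let $Y_i\sim N(\zeta,\theta)$, with $(\theta,\zeta)$ in a small compact rectangle around $\gamma^*=(1,0)$, and use the full likelihood. Then $m=1$ and $\boldsymbol\Omega=\tau=\hat\tau_n=1$. CLAIC coincides with AIC, so the inequality in part (2) cannot always be strict.

Now let $\zeta_n=\varepsilon\sqrt{\log n/n}$ with $\varepsilon>0$, and put $v=n^{-1}\sum_i(Y_i-\bar Y)^2$. With probability tending to one, $2\,\mathrm{LR}=n\log(1+\bar Y^2/v)$. Since $v/\theta_n=1+O_p(n^{-1/2})$,

$$
\sqrt{2\,\mathrm{LR}}=N+\varepsilon\sqrt{(\log n)/\theta_n}+o_p(1),
$$

where $N=\sqrt{n/\theta_n}\,(\bar Y-\zeta_n)$ is standard normal. Hence

$$
P_1^{\rm CLBIC}=\Phi\big((1-\varepsilon\theta_n^{-1/2})\sqrt{\log n}\big)+o(1).
$$

For $\theta_n=1$, the limit is $1$, $1/2$ or $0$ according as $\varepsilon<1$, $\varepsilon=1$ or $\varepsilon>1$. This contradicts the printed form of part (4). For $\varepsilon=1$ and $\theta_n^{-1/2}=1-(-1)^n/\sqrt{\log n}$ there is no limit at all, so (3.2) cannot simply be dropped.

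## 5. Discussion

The proof of (1.1) differentiates only once with respect to the weights. Zero weights need no separate treatment, because they drop out of the size-bias identity. This is why the boundary induction of [7], and with it Binet's formula and the table, disappears.

The argument also avoids a faulty step in the proof of Lemma A.1 of [7]. In the notation used there, a second derivative is signed by means of $R_{ii}=2\lambda_i(h_i-h_{ii})$. The formulas given there for $E_i$ and $E_{ii}$ yield instead $R_{ii}=2G^*-2\lambda_i(h_i+h_{ii})$.

The shape parameter $1/2$ plays no special role in Appendix A.4. For a common shape $\alpha>0$, the bound on (A.6) becomes $\alpha+\frac12-(\lambda_1-\frac12)^2-(\lambda_2-\frac12)^2$. The same proof then shows that $F(x,\lambda)$ is Schur-concave in $\lambda$ for $x\ge\alpha+\frac12$. This recovers Bakirov's comparison [1] and the upper-tail half of Theorem 1 of Roosta-Khorasani and Székely [8]. Our comparison of methods is with the proofs in [7] and [8]; for [1], [9] and [10] we have relied on their statements and on the account in [8].

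## Appendix A: Proofs

### A.1. Assumptions

We use the following standard conditions under the sequence of true laws.

**R1.** The points $\gamma^*$ and $\theta^*$ are interior to $\Gamma$ and $\Theta$, and $\hat\gamma\to\gamma^*$, $\hat\theta\to\theta^*$ in probability.

**R2.** Near $\gamma^*$, $L$ is twice continuously differentiable, and $-n^{-1}\nabla^2L$ converges uniformly in probability to a continuous function with value $\mathbf H$ at $\gamma^*$. The matrices $\mathbf H$ and $\mathbf J$ are positive definite. The estimated matrices converge in probability to $\mathbf H,\mathbf J$ for model 2, and to $\mathbf H_{\theta\theta},\mathbf J_{\theta\theta}$ for model 1.

**R3.** The score $\xi_n=n^{-1/2}\nabla L(\gamma_n)$ converges in law to $N(0,\mathbf J)$.

These are the consistency statements and limit laws from which the proof in [7] also starts; see equations (A.1) and (A.2) there. Ng and Joe obtain them, with $\mathbf H$ and $\mathbf J$ taken to be positive definite, from three assumptions modelled on Vuong [12]:

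- The parameter spaces are compact.
- The log marginal densities are twice continuously differentiable. Their squares, their squared first derivatives and their second derivatives have integrable envelopes.
- The limiting expected composite log-likelihood has a unique maximizer, which is interior.

For completeness, we check this implication along local alternatives in Vuong's setting. Suppose that the pairs $O_{ni}=(\mathbf x_i,\mathbf Y_i)$ are i.i.d. for each $n$, with a fixed covariate law, and that $f^{(2)}$ is continuous in $\gamma$. Integrability of the envelopes is understood as uniform integrability over $n$, which adds nothing under $H_1$.

By Scheffé's lemma, we can couple $O_{ni}$, independently over $i$, with observations $O_i$ drawn under $\gamma^*$ so that $P(O_{ni}\ne O_i)\to0$. Let $\psi$ be $\ell$, $\nabla^2\ell$ or $\nabla\ell\,\nabla\ell^T$. Uniform integrability gives

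$$
E\sup_\gamma\|\psi(\gamma;O_{ni})-\psi(\gamma;O_i)\|\to0.
$$

Averages of i.i.d. continuous functions on a compact set, with an integrable envelope, converge uniformly to their continuous mean (Jennrich [5], Theorem 2). By the last display, the averages of $\psi(\gamma;O_{ni})$ have the same uniform limit in probability as those of $\psi(\gamma;O_i)$. The information inequality, applied to each margin, shows that the true parameter maximizes $E\ell$. Uniqueness of the maximizer now gives R1, and R2 follows.

The same inequality shows that $\nabla\ell(\gamma_n;O_{ni})$ and $\nabla\ell(\gamma^*;O_i)$ have mean zero for large $n$. Their difference tends to zero in $L^2$, by uniform integrability and continuity. So R3 follows from the central limit theorem for $\nabla\ell(\gamma^*;O_i)$.

### A.2. Proof of Proposition 3.1

Block inversion and direct multiplication give

$$
\mathbf H^{-1}-\mathbf V\mathbf H_{\theta\theta}^{-1}\mathbf V^T=\mathbf D^T\mathbf D,\qquad \mathbf D\mathbf H=(\mathbf 0,\boldsymbol\Omega^{1/2}). \tag{A.1}
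$$

Put $r_n=1+\sqrt n|\zeta_n|$ and $s=n^{-1/2}\nabla L(\theta_n,0)$. Integrating the Hessian along the segment from $\gamma_n$ to $(\theta_n,0)$ gives

$$
s=\xi_n+\mathbf H\begin{pmatrix}0\\ \sqrt n\,\zeta_n\end{pmatrix}+O_p(\eta_nr_n)=O_p(r_n).
$$

With probability tending to one, $\nabla L(\hat\gamma)=0$. In the same way, this gives $\sqrt n\{\hat\gamma-(\theta_n,0)\}=\mathbf H^{-1}s+O_p(\eta_nr_n)$. Taylor's formula at $\hat\gamma$, and the same argument within model 1, now yield

$$
\begin{aligned}
2\{L(\hat\gamma)-L(\theta_n,0)\}&=s^T\mathbf H^{-1}s+O_p(\eta_nr_n^2),\\
2\{L(\hat\theta,0)-L(\theta_n,0)\}&=s^T\mathbf V\mathbf H_{\theta\theta}^{-1}\mathbf V^Ts+O_p(\eta_nr_n^2).
\end{aligned}
$$

By (A.1), the difference is $|\mathbf Ds|^2+O_p(\eta_nr_n^2)$, and $\mathbf Ds=\mathbf D\xi_n+\sqrt n\,\boldsymbol\Omega^{1/2}\zeta_n+O_p(\eta_nr_n)$. This proves (3.1) with $\mathbf Z_n=\mathbf D\xi_n$.

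By R2 and (A.1), $\hat\tau_n\to\operatorname{tr}(\mathbf J\mathbf D^T\mathbf D)=\tau$ in probability. Next,

$$
\mathbf B=\begin{pmatrix}\mathbf V^T\\ \mathbf I\end{pmatrix}\mathbf J\,\big(-\mathbf V\mathbf H_{\theta\theta}^{-1},\ \mathbf H^{-1}\big).
$$

Cyclic permutation of factors preserves non-zero eigenvalues and their multiplicities. So those of $\mathbf B$ are those of $\mathbf J\mathbf D^T\mathbf D$, and hence those of $\boldsymbol\Sigma$. If $\mathbf J=\mathbf H$, then $\boldsymbol\Sigma=(\mathbf 0,\boldsymbol\Omega^{1/2})\mathbf D^T=\mathbf I_m$. ∎

### A.3. Proof of Theorem 3.1

*Proof of (1) and (3).* If $\sqrt n\,\zeta_n\to\varepsilon$, then $2\,\mathrm{LR}$ converges in law to $|\mathbf Z+\boldsymbol\Omega^{1/2}\varepsilon|^2$, by (3.1). The threshold in (2.1) tends in probability to $2\tau$ for CLAIC and to infinity for CLBIC. Since $\mathbf Z$ has a positive density on $\mathbb R^m$, every ball has probability in $(0,1)$ and every sphere has probability zero. This proves (3). Taking $\varepsilon=0$ and diagonalizing $\boldsymbol\Sigma$ gives (1).

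*Proof of (2).* Part (1) for the full likelihood gives $P_1^{\rm AIC}\to P(\chi^2_m<2m)$. Now apply Lemma A.2 below.

*Proof of (4).* Here (3.1) reads

$$
2\,\mathrm{LR}=\varepsilon_n^T\boldsymbol\Omega\varepsilon_n\log n+2\sqrt{\log n}\;\varepsilon_n^T\boldsymbol\Omega^{1/2}\mathbf Z_n+O_p(1+\eta_n\log n).
$$

Thus $2\,\mathrm{LR}/\log n\to\varepsilon^T\boldsymbol\Omega\varepsilon>0$ in probability. The threshold divided by $\log n$ tends to $0$ for CLAIC and to $\tau$ for CLBIC. This settles every case except CLBIC with $\varepsilon^T\boldsymbol\Omega\varepsilon=\tau$. In that case, (3.2) gives

$$
\frac{2\,\mathrm{LR}-\hat\tau_n\log n}{\sqrt{\log n}}=2\varepsilon^T\boldsymbol\Omega^{1/2}\mathbf Z_n+o_p(1).
$$

The limit law is centered normal with positive variance, so the probability of a negative value tends to $1/2$. ∎

### A.4. Technical lemmas

In this subsection, $\lambda$ ranges over the simplex $\Delta=\{\lambda\in[0,1]^m:\sum_k\lambda_k=1\}$. Let $X_1,\ldots,X_m$ be independent gamma variables with shapes $a_k>0$ and scale 1. Write $F(x,\lambda)$ and $f(x,\lambda)$ for the distribution function and density of $T=\sum_k\lambda_kX_k$. Let $f_k$ be the density obtained when $a_k$ is raised by one. Primes denote derivatives in $x>0$. We first record some standard facts with their proofs; compare [2], [8] and Yu [13].

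The sum $R=\sum_kX_k$ is gamma with shape $A=\sum_ka_k$, and is independent of the ratios $X_k/R$. If $G$ is its distribution function and $W=T/R$, then $F(x,\lambda)=E\,G(x/W)$. The function $G(x/w)$, extended by 1 for $w\le0$, is smooth on $(0,\infty)\times\mathbb R$, because $1-G$ and its derivatives decay exponentially. Also, $W$ is linear in $\lambda$ with bounded coefficients. Hence $F$ is smooth in $(x,\lambda)$, including at the boundary of $\Delta$. Since $0<W\le1$ and $G''<0$ on $[A,\infty)$,

$$
f>0\ \text{ for } x>0,\qquad f'=E\{W^{-2}G''(x/W)\}<0\ \text{ for }x\ge A. \tag{A.2}
$$

We need three identities:

$$
\partial F/\partial\lambda_k=-a_kf_k, \tag{A.3}
$$

$$
f=f_k+\lambda_kf_k', \tag{A.4}
$$

$$
xf=\sum_k\lambda_ka_kf_k. \tag{A.5}
$$

To check them, let $\psi$ be continuous with compact support in $(0,\infty)$. The form of the gamma density gives $E\{X_k\psi(T)\}=a_k\int\psi f_k$. Multiplying by $\lambda_k$ and summing gives the size-bias identity (A.5). Differentiating $\int\psi F=E\int_T^\infty\psi$ in $\lambda_k$ gives (A.3). Finally, (A.4) is trivial if $\lambda_k=0$, and otherwise follows by differentiating $f_k(x)=\lambda_k^{-1}\int_0^xe^{-(x-u)/\lambda_k}f(u)\,du$.

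**Lemma A.1.** *Let $m\ge2$, $a_1=a_2=\frac32$, and $a_k=\frac12$ for $k>2$. Then $f'(x,\lambda)<0$ whenever $x\ge1$, $\lambda\in\Delta$ and $\lambda_1\ne\lambda_2$.*

*Proof.* By (A.2), the set

$$
K=\{(x,\lambda)\in[1,\infty)\times\Delta: f'(x,\lambda)\ge0\}
$$

is compact. We may suppose it is non-empty. Take any $(x,\lambda)\in K$ with $x$ as large as possible. Then $f'<0$ on $(x,\infty)\times\Delta$, so $f'(x,\cdot)\le0$ on $\Delta$ by continuity. Therefore $f'(x,\lambda)=0$, and $\lambda$ maximizes $f'(x,\cdot)$ over $\Delta$.

Weight can be moved in either direction between two positive coordinates. So at this point $\partial f'/\partial\lambda_k$ has a common value $\nu$ for all $k$ with $\lambda_k>0$. For these $k$, the second derivative of (A.3), the derivative of (A.4), and (A.4) itself give in turn

$$
a_kf_k''=-\nu,\qquad a_kf_k'=\nu\lambda_k,\qquad a_kf_k=a_kf-\nu\lambda_k^2 .
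$$

Substitute these into the derivative of (A.5) and into (A.5). Terms with $\lambda_k=0$ vanish and $f'=0$, so

$$
f=\nu\sum_k\lambda_k^2,\qquad xf=f\sum_ka_k\lambda_k-\nu\sum_k\lambda_k^3 .
$$

Since $f>0$, eliminating $\nu$ gives

$$
x=\sum_ka_k\lambda_k-\frac{\sum_k\lambda_k^3}{\sum_k\lambda_k^2}. \tag{A.6}
$$

By the Cauchy–Schwarz inequality, $(\sum_k\lambda_k^2)^2\le\sum_k\lambda_k\sum_k\lambda_k^3=\sum_k\lambda_k^3$. Hence

$$
1\le x\le\tfrac12+\lambda_1+\lambda_2-\sum_k\lambda_k^2\le1-(\lambda_1-\tfrac12)^2-(\lambda_2-\tfrac12)^2 .
$$

Thus $x=1$ and $\lambda_1=\lambda_2=\frac12$. As the largest value of $x$ in $K$ is 1, the argument applies to every point of $K$. So $K$ has no point with $\lambda_1\neq\lambda_2$. ∎

**Lemma A.2.** *Inequality (1.1) holds for all non-negative weights that are not all zero. Equality holds if and only if the weights are equal.*

*Proof.* The case $m=1$ is trivial, so let $m\ge2$ and scale the weights so that $\lambda\in\Delta$. Take all $a_k=\frac12$ and $U_k=2X_k$. The left side of (1.1) is then $F(1,\lambda)$.

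Let $h$ be the density in Lemma A.1, in which the first two shapes are raised by one. Identity (A.4), applied with $f_1$ and with $f_2$ in place of $f$, gives $f_1=h+\lambda_2h'$ and $f_2=h+\lambda_1h'$. So by (A.3),

$$
\frac{\partial F}{\partial\lambda_1}-\frac{\partial F}{\partial\lambda_2}=\tfrac12(\lambda_1-\lambda_2)\,h'.
$$

If $\lambda_1>\lambda_2$, this is negative at $x=1$ by Lemma A.1. Moving a little weight from the first coordinate to the second then increases $F(1,\lambda)$ strictly. By symmetry, no point with two unequal coordinates maximizes $F(1,\cdot)$. A maximizer exists because $\Delta$ is compact, so the unique maximizer is $(1/m,\ldots,1/m)$. The value there is $P(\chi^2_m<2m)$. ∎
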